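# Sharp Memory Requirements for Nearest-Neighbor LQG Control of the Wave Equation with Band-Limited Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCurdy and Jensen showed that, for matched weights, optimal linear quadratic Gaussian (LQG) control of the finite-difference wave equation needs only identical nodes with two states each and nearest-neighbor links. We determine how far this extends to the wave equation itself, controlled from $n$ nodes on a circle with the same weights and band-limited actuation. Controllers are linear and time-invariant, with no bound on their coefficients. Identical nodes with any fixed number $M\ge2$ of states lose a factor of order exactly $n^{1/3}$. The number of states that identical nodes need for near-optimal, or even constant-factor, performance has order exactly $\sqrt{\log n/\log\log n}$. In contrast, nonidentical nodes come within any fixed tolerance of the optimum with a number of states independent of $n$.

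## I. Introduction

A distributed controller is limited both by its links and by the number of states at each node. For a spatially invariant plant, the unconstrained optimum is spatially invariant [2], so it is natural to build all nodes alike. We ask how much memory such nodes need to control a wave.

Our starting point is the work of McCurdy and Jensen [1]. For the finite-difference wave equation on a circle, they found weights that make the regulator and filter gains diagonal. The filter condition on the real line appeared in [3], and further regulator conditions are given in [4]. The controller of [1] communicates only through its internal copy of the plant, which couples nearest neighbors. That paper leaves open what happens when finitely many nodes act on the partial differential equation (PDE). We study this question for linear time-invariant controllers and band-limited actuation, so that there is no spillover.

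For state feedback on locally coupled finite-dimensional networks, under uniform regularity assumptions, near-optimal control needs a communication range [5] and a memory [6] independent of network size. These results do not cover our problem, whose dispersion relation belongs to no finite stencil. The lower bounds of [7] for local dynamic feedback arise from relative sensing, whereas our sensors measure absolute position. Mistuning is known to improve stability margins in platoons [8]. Numerical dispersion is known to obstruct wave control [9] and to decrease quickly with the order of a scheme [10]. We know of no earlier sharp memory bound for this problem.

Our main result has three parts.

1. With fixed memory of at least two states, identical nodes, or any fixed repeating pattern of nodes, lose a factor of order $n^{1/3}$. The architecture of [1] attains this order after retuning.
2. For identical nodes, memory of order $\sqrt{\log n/\log\log n}$ is necessary for bounded loss and sufficient for asymptotic optimality.
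3. Nonidentical nodes achieve any fixed tolerance with bounded memory.

The constructions for the last two parts use fast filters whose coefficients we do not bound. The lower bounds allow such filters too.

Section II collects notation, and Section III states the problem. Section IV treats fixed memory and gives the lower bound. Section V gives the two constructions, and Section VI combines the results. The lemmas are proved in the Appendix.

## II. Notation and Mathematical Preliminaries

The circle has length $2\pi$ and carries $n$ nodes with spacing $h=2\pi/n$. Hats denote the unitary discrete Fourier transform, indexed by integers $k\in(-n/2,n/2]$. We write $\theta=kh$ and identify circulant matrices with their symbols. The shift $(Zv)_j=v_{j+1}$ has symbol $e^{i\theta}$. The negative second difference has symbol
$$\tilde\lambda_k=4h^{-2}\sin^2(\theta/2)\in[4k^2/\pi^2,\ k^2].$$

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a stable transfer matrix, $\|E\|_\infty$ and $\|E\|_2$ are the $\mathcal H_\infty$ and $\mathcal H_2$ norms, and
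$$\|E\|_*=\|E\|_\infty+n^{-1/2}\|E\|_2 .$$
Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $\beta,g,\nu$ of Section III unless we say otherwise.

We use two classical tools. The first is the *Remez inequality* [12]: if $f$ is a polynomial of degree at most $q$, and $V$ is a subset of positive measure of an interval $U$, then
$$\sup_U|f|\le(4|U|/|V|)^q\sup_V|f|. \tag{1}$$

The second is the diagonal *Padé approximant* $Q(-x)/Q(x)$ of $e^{-x}$, where
$$Q(x)=\sum_{j=0}^q\frac{(2q-j)!\,q!}{(2q)!\,j!\,(q-j)!}\,x^j .$$
This rescaled reverse Bessel polynomial is Hurwitz, and $|Q(i\xi)|^2$ has positive coefficients as a polynomial in $\xi^2$ [13]. Its first and last coefficients give
$$|Q(i\xi)|\ge\max\{1,|\xi|/(2q)\}^q. \tag{2}$$
The remainder formula [14] reads $Q(x)e^{-x/2}-Q(-x)e^{x/2}=\mathcal F[e^{tx}]$, where
$$\mathcal F[f]=\frac{(-1)^{q+1}}{(2q)!}\int_{-1/2}^{1/2}\big(\tfrac14-t^2\big)^qf^{(2q+1)}(t)\,dt .$$
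For entire $f$, Cauchy's estimate gives
$$|\mathcal F[f]|\le(2q+1)4^{-q}\max_{|t|\le3/2}|f(t)|. \tag{3}$$

## III. LQG Control for the Wave Equation with Finitely Many Nodes

Fix $0<\beta<1$ and let $\mathcal B=\{k:|\theta|\le\beta\pi\}$. The controls and disturbances $u,d\in\mathbb R^n$ act through
$$\partial_t^2p=\partial_x^2p+n^{-1/2}\sum_{k\in\mathcal B}(\hat u_k+\hat d_k)e^{ikx},$$
and node $j$ measures $y_j=p(jh,t)+m_j$. Modes outside $\mathcal B$ are never excited, and we omit them. The plant is therefore
$$\ddot{\hat p}_k=-k^2\hat p_k+\hat u_k+\hat d_k\quad(k\in\mathcal B),\qquad \hat y_k=\hat p_k+\hat m_k,$$
with $\hat p_k=0$ outside $\mathcal B$. Its transfer matrix $G$ has symbol $1_{\mathcal B}(k)/(s^2+k^2)$.

Fix $g,\nu>0$, put $w_k=g^2+2gk^2$, and let $W$ have symbol $\sqrt{w_k}$. The signals $d$ and $Wm$ are independent standard white noises. The cost is the steady-state value
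$$J=\frac1n\,\mathbb E\sum_k\Big(w_k|\hat p_k|^2+\nu|\dot{\hat p}_k|^2+|\hat u_k|^2\Big).$$
These are the Sobolev weights of [1] under its decentralization condition. In the notation of that paper, $r=\sigma_d=1$, $q_1=\sigma_m=1/g$, $q_2^{-2}=\nu$ and $\alpha^2=2/g$.

Consider an observer-based controller with regulator gains $K_1,K_2$, filter gains $L_1,L_2$, and internal model $\ddot p=-\lambda p+u$. It acts as $u=-(N/\chi)y$, where
$$\begin{aligned}N&=(K_1L_1+K_2L_2)s+K_1L_2-K_2L_1\lambda,\\ \chi&=s^2+(K_2+L_1)s+\lambda+K_1+L_2+K_2L_1.\end{aligned} \tag{4}$$
The modal Riccati equations are those of [1], with $k^2$ in place of $\tilde\lambda_k$. Hence the optimal controller is zero outside $\mathcal B$, and on $\mathcal B$ it is (4) with $\lambda=k^2$ and
$$K_1=L_2=g,\qquad K_2=\sqrt{2g+\nu},\qquad L_1=\sqrt{2g}. \tag{5}$$
Its cost satisfies $J_n^*\asymp1$. Indeed, each mode in $\mathcal B$ costs at least its state-feedback cost $K_2$, and the upper bound follows from (12) below. The gains (5) are still constant, but the internal model $k^2$ is no longer local.

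A *nearest-neighbor controller with memory $M$* has the form
$$\dot z_j=\sum_{|a|\le1}\big(A_{j,a}z_{j+a}+B_{j,a}y_{j+a}\big),\qquad u_j=\sum_{|a|\le1}C_{j,a}z_{j+a}, \tag{6}$$
with $z_j\in\mathbb R^M$. The coefficients are arbitrary and may depend on $n$. Direct feedthrough is excluded because it has infinite cost. The controller has *period* $P$, where $P$ divides $n$, if its coefficients are $P$-periodic in $j$.

Let $J_n(M,P)$ be the infimum of $J$ over internally stabilizing controllers of this kind. Thus $P=1$ means identical nodes, and $P=n$ imposes no symmetry.

## IV. Nodes with Fixed Memory: A First Attempt

### A. Retuning the decentralized gains

We first keep the architecture of [1], including its finite-difference model. To tolerate the model error, we speed up the filter and weaken the regulator.

**Lemma 1.** *For large $n$, the controller (4) with $\lambda=\tilde\lambda_k$, $K_1=K_2=n^{-1/3}$, $L_1=n$ and $L_2=1$ is stabilizing and has cost at most $Cn^{1/3}$. In particular, $J_n(2,1)\le Cn^{1/3}$.*

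*Proof.* See Appendix A. ∎

### B. Inability to remove the loss

The optimal controller has a narrow resonance near each natural frequency $k$. The poles of an identical-node controller are algebraic functions of $e^{i\theta}$, while $k=\theta/h$ is not. The next lemma quantifies this mismatch. It is a version of known estimates on the exponential curve [11], and we include a short proof.

**Lemma 2.** *Let $R\ge2$, $M\ge1$ and $D=R(2M+1)$. If*
$$f(t)=\sum_{0\le a<R}\ \sum_{|b|\le M}f_{ab}\,t^ae^{ibt},\qquad \sum_{a,b}|f_{ab}|=1,$$
*then $\max_{[\beta/4,\beta/2]}|f|\ge D^{-CD}$.*

*Proof.* See Appendix B. ∎

A controller with no pole near a resonance must spread its gain over a wide band. Roughly, a damping rate $b$ then costs $1/b$ in energy and $nb^2$ in amplified sensor noise. The best balance is $n^{1/3}$, as the following bound confirms.

**Lemma 3.** *For all $n$, $M$, and $P$ dividing $n$,*
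$$J_n(M,P)\ge n^{1/3}\exp\!\big(-CPM^2\log(2PM)\big). \tag{7}$$

*Proof.* See Appendix C. ∎

## V. Delay-Line LQG

### A. Reduction to a delay line

Let $\gamma=(K_2+L_1)/2$, with the gains (5). A damped wave moving in one direction is modeled by
$$\Lambda(s)=h\big(I-e^{-\gamma h}e^{-hs}Z^{-1}\big)^{-1}.$$
Each entry of $\Lambda(i\omega)$ has modulus at most $h/(1-e^{-2\pi\gamma})$, so $\|\Lambda(i\omega)\|_F\le C$.

We replace $e^{-hs}Z^{-1}$ by an internally stable, real, finite-dimensional system $\Theta$ with $\|\Theta\|_\infty\le1$, and set
$$\Lambda_\Theta=h\big(I-e^{-\gamma h}\Theta\big)^{-1}.$$
We call $\Theta$ an *$\eta$-accurate line* if
$$\|\Lambda_\Theta(i\omega)\|_F\le C_*\ \text{ for all }\omega,\qquad \|(\Lambda_\Theta-\Lambda)(i\omega)\|_F\le C_*\eta\ \text{ for }|h\omega|\le1/\eta. \tag{8}$$
Here $C_*$ is a sufficiently large constant depending only on $\gamma$.

**Lemma 4.** *For every $\epsilon>0$ and every sufficiently small $\eta>0$, there is $M_0$ such that the following holds for all large $n$. Any $\eta$-accurate line $\Theta$ yields a stabilizing controller of cost at most $(1+\epsilon)J_n^*$. It consists of $\Theta$, the mirror image of $\Theta$, and a spatially invariant part with at most $M_0$ states per node and communication radius at most $M_0$. The inputs to both lines are controller states.*

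Long links can then be exchanged for memory.

**Lemma 5.** *Consider a stabilizing controller of the form (6) with longer links. Suppose that the only variables read beyond nearest neighbors are $b$ scalar states or measurements per node, to distances $r_1,\dots,r_b$. Then its cost can be approached by stabilizing nearest-neighbor controllers of the same period with $2\sum_a r_a$ additional states per node.*

*Proof of Lemmas 4 and 5.* See Appendix D. ∎

### B. Identical nodes

Identical nodes repeat the same phase error $n$ times, so we need an error of $o(1/n)$ per node. A Padé filter of order $q$ has error $\exp(-(2+o(1))\,q\log q)$ at a fixed nonzero value of $h\omega$. It would need order $\log n/\log\log n$ states.

We do better by adding a small correction of degree $r$ in both time and space. It has about $r^2$ coefficients but can be realized with $O(r)$ states. It reduces the error to $r^{-r^2}$, up to a constant, and preserves stability.

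**Lemma 6.** *Let $\ell_n=\sqrt{\log n/\log\log n}$ and $r=\lceil2\ell_n\rceil$. For each sufficiently small $\eta$ and all large $n$, there is a spatially invariant $\eta$-accurate line with $8r$ states per node. It communicates only its input and one of its states, each to distance at most $r+1$.*

*Proof.* See Appendix E. ∎

### C. Nonidentical nodes

Different nodes can cancel each other's errors. We use the stable all-pass filters
$$B_t(x)=\frac{1-4\sqrt{t(1-t)}\,x+x^2}{1+4\sqrt{t(1-t)}\,x+x^2},\qquad 0<t<1 .$$
On average they form an exact delay:
$$\int_0^1\log B_t(x)\,dt=-\pi x,\qquad |x|<1. \tag{9}$$
If $t$ runs through the fractional parts of the multiples of the golden ratio, the accumulated error stays bounded however long the line is.

**Lemma 7.** *For every $0<\eta<1$ and every $n$, there is an $\eta$-accurate line $\Theta=\operatorname{diag}(F_j(hs))Z^{-1}$ in which each $F_j$ is a product of $\lceil\eta^{-2}\rceil$ rescaled filters $B_t$.*

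*Proof.* See Appendix F, which also proves (9). ∎

## VI. LQG Memory and Performance Analysis

**Theorem 1.** *Consider the band-limited problem of Section III, with $\beta,g,\nu$ fixed, and controllers of the form (6). Let $\ell_n=\sqrt{\log n/\log\log n}$.*

*(a) For fixed $M\ge2$ and $P\ge1$, as $n\to\infty$ through multiples of $P$,*
$$J_n(M,P)/J_n^*\asymp n^{1/3},$$
*with constants that may depend on $M$ and $P$.*

*(b) There is $a>0$ such that $J_n(M,1)\ge n^{1/4}J_n^*$ for all large $n$ and all $M\le a\ell_n$. On the other hand,*
$$J_n(\lfloor50\ell_n\rfloor,1)/J_n^*\to1 .$$

*(c) For every $\epsilon>0$ there is $M_\epsilon$, independent of $n$, such that $J_n(M_\epsilon,n)\le(1+\epsilon)J_n^*$ for all large $n$.*

*Proof.* Adding stable decoupled states shows that $J_n(M,P)$ is nonincreasing in $M$. Also $J_n(M,P)\le J_n(M,1)$. Part (a) thus follows from Lemmas 1 and 3 and $J_n^*\asymp1$.

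If $M\le a\ell_n$, then $M^2\log(2M)\le a^2\log n$ for large $n$. For small $a$, (7) gives the first claim of (b).

For the second claim, fix $\epsilon$ and apply Lemmas 4–6. Each line uses $8r$ states and $4(r+1)$ relay states. The remaining part uses at most $M_0+2M_0(M_0+1)$. The total is $48\ell_n+O_\epsilon(1)$, which is eventually at most $\lfloor50\ell_n\rfloor$. The upper limit of the cost ratio is therefore at most $1+\epsilon$, and $\epsilon$ is arbitrary.

Part (c) follows in the same way with Lemma 7 in place of Lemma 6. ∎

Thus, once memory is bounded by a sufficiently large constant, requiring identical nodes costs a factor of order $n^{1/3}$, although the plant, noise and cost are all spatially invariant. By Lemma 5, no fixed communication radius changes this exponent. Neither does a fixed amount of oversampling, since $\beta$ is arbitrary. By (7), a periodic design with bounded memory and bounded loss needs a period of order at least $\log n/\log\log n$.

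These statements are asymptotic. The function $\ell_n$ grows very slowly, and the constant 50 has not been optimized.

## VII. Conclusion

For the wave equation with band-limited actuation, the decentralized gains of [1] remain optimal, but their two-state local implementation does not carry over. Among linear time-invariant controllers, we found the order of the resulting loss and the order of the memory that identical nodes need to remove it. Nonidentical nodes avoid this growth in memory.

Our constructions assume a known wave speed and allow arbitrarily fast filters. Bounded coefficients, actuators that cause spillover, and higher spatial dimensions remain open.

## Appendix

### A. Proof of Lemma 1

Put $b=n^{-1/3}$, $\lambda=k^2$ and $\tilde\lambda=\tilde\lambda_k$. Then $N=n_1s+n_0$ and $\chi=s^2+a_3s+c_0$, where
$$n_1=b(n+1),\quad n_0=b(1-n\tilde\lambda),\quad a_3=n+b,\quad c_0=\tilde\lambda+nb+b+1 .$$
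Outside $\mathcal B$ the controller runs in open loop. It is stable, and the mode costs $(n_1^2+n_0^2/c_0)/(2a_3w_k)\lesssim nb^2$.

In $\mathcal B$, the closed-loop polynomial is
$$F=(s^2+\lambda)\chi+N=s^4+a_3s^3+a_2s^2+a_1s+a_0,$$
with
$$a_2=c_0+\lambda,\quad a_1=a_3\lambda+n_1,\quad a_0=\lambda(\tilde\lambda+b+1)+nb(\lambda-\tilde\lambda)+b .$$
All coefficients are positive. Uniformly in $k$, the Hurwitz determinant is
$$\begin{aligned}H&=a_1a_2a_3-a_1^2-a_0a_3^2=n_1a_3(c_0-\lambda)-n_1^2-a_3^2n_0\\&=(1+o(1))\,n^3b(\tilde\lambda+b).\end{aligned}$$
So $F$ is Hurwitz for large $n$. The integrals $I_j=\|s^j/F\|_2^2$ are [15]
$$(I_0,I_1,I_2,I_3)=\frac1{2H}\Big(\frac{a_2a_3-a_1}{a_0},\ a_3,\ a_1,\ a_1a_2-a_0a_3\Big). \tag{10}$$
The cost of the mode is
$$w_k\Big\|\frac\chi F\Big\|_2^2+\nu\Big\|\frac{s\chi}F\Big\|_2^2+2\Big\|\frac NF\Big\|_2^2+\frac\nu{w_k}\Big\|\frac{sN}F\Big\|_2^2+\frac1{w_k}\Big\|\frac{(s^2+\lambda)N}F\Big\|_2^2 .$$

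For $k\ne0$ we have $1\le\lambda\le n^2$ and $a_0\gtrsim\lambda^2$. Hence
$$(I_0,I_1,I_2,I_3)\lesssim\frac1{n^2b}\Big(\frac{\lambda+nb}{\lambda^3},\ \frac1\lambda,\ 1,\ \lambda+nb\Big).$$
By the triangle inequality, the first four terms are $O(b^{-1}+nb^2)$, $O(b^{-1})$, $O(b+nb^2)$ and $O(b)$.

For the last term, write $a_3(s^2+\lambda)=(a_3s^2+a_1)-n_1$. By (10),
$$\|(a_3s^2+a_1)N/F\|_2^2=\frac{n_1^2a_3}2+\frac{n_0^2a_1}{2a_0}\lesssim n^3b^2\lambda .$$
So the last term is $O(nb^2)$.

For $k=0$, (10) gives $(I_0,I_1,I_2,I_3)\lesssim(n^2b^2)^{-1}(n,1,b,nb^2)$, and the mode costs $O(n)$. Averaging over $k$ gives $J\lesssim1+b^{-1}+nb^2\lesssim n^{1/3}$. ∎

### B. Proof of Lemma 2

Write $f=\sum_bf_b(t)e^{ibt}$, and let $|\cdot|_1$ be the sum of the moduli of the coefficients of a polynomial. Choose $b_0$ with $|f_{b_0}|_1\ge1/D$. Let $\mathcal T$ be translation by $\sigma=\beta/(8D)$. Then
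$$\prod_{b\ne b_0}(\mathcal T-e^{ib\sigma})^Rf=e^{ib_0t}\tilde f(t)$$
for a polynomial $\tilde f$ of degree less than $R$. On $[\beta/4,3\beta/8]$ we have $|\tilde f|\le2^D\max_{[\beta/4,\beta/2]}|f|$.

Up to a unimodular constant, $\tilde f=\prod_{b\ne b_0}(\mu_b+\mathcal N)^Rf_{b_0}$, where $\mathcal N=\mathcal T-1$ and $\mu_b=1-e^{i(b-b_0)\sigma}$. Here $|\mu_b|\ge\sigma/2$. On polynomials of degree less than $R$, we have $\mathcal N^R=0$, and $\mathcal N$ has norm at most $(1+\sigma)^R-1\le1$.

Invert the $D-R$ factors by geometric series. At most $\binom{D-1}{R-1}\le2^D$ terms are nonzero, and each has norm at most $(2/\sigma)^D$. Thus $|\tilde f|_1\ge(\sigma/4)^D/D$.

Finally, Lagrange interpolation at $R$ equally spaced points gives $|\tilde f|_1\le(CR)^R\max_{[\beta/4,3\beta/8]}|\tilde f|$. The three bounds together prove the lemma. ∎

### C. Proof of Lemma 3

Let $u=-\Gamma y$ be stabilizing, with memory $M$ and period $P$. Put $\kappa=1/(Ph)$ and $D=(MP+1)(2M+1)$.

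*Step 1: resonances with no nearby controller pole.* The signals with $v_{j+P}=e^{ik/\kappa}v_j$ form a subspace invariant under $G$, $W$ and $\Gamma$. It is spanned by the modes $k'\equiv k\pmod{n/P}$. On it, the controller has an $MP\times MP$ state matrix $A(\zeta)$, where $\zeta=e^{ik/\kappa}$. At most $M$ rows contain $\zeta$, and at most $M$ contain $\zeta^{-1}$. After multiplication by a constant, $\det(i\kappa vI-A(e^{it}))$ is therefore
$$\Pi(v,t)=\sum_{0\le a\le MP}\ \sum_{|b|\le M}\pi_{ab}v^ae^{ibt},\qquad\sum_{a,b}|\pi_{ab}|=1 .$$

Lemma 2 gives $t_0\in[\beta/4,\beta/2]$ with $|\Pi(t_0,t_0)|\ge\delta:=D^{-CD}$. Put $\Delta=\beta\delta\kappa/(16D)$. If $\Delta<1$, then $n\le D^{C'D}$, and (7) follows from $J_n^*\ge c$. So assume $\Delta\ge1$.

At least $\Delta$ integers $k$ satisfy $|k-\kappa t_0|\le\Delta$. They lie in $\mathcal B$ and belong to distinct subspaces. Fix one, and let $U=[k-\Delta,k+\Delta]\subset[\beta\kappa/8,\beta\kappa]$. Both partial derivatives of $\Pi$ are bounded by $D$ when $|v|\le1$. Hence
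$$\delta/2\le|\Pi(\omega/\kappa,k/\kappa)|\le1\qquad(\omega\in U). \tag{11}$$

*Step 2: the cost of one subspace.* Restrict all maps to this subspace, and let $J_k$ be its contribution to $nJ$. Its other modes have $|k'|>5\kappa$. So its weights lie in $[c\kappa^2,CP^2\kappa^2]$, and
$$\|G(i\omega)\|\asymp\frac1{\kappa|\omega-k|}\qquad(\omega\in U\setminus\{k\}).$$
Let $T=\Gamma(I+G\Gamma)^{-1}$. Keeping only the contributions of $m$ to $u$ and of $d$ to $p$, we get
$$J_k\ge c\int\Big((P\kappa)^{-2}\|T\|^2+\kappa^2\|(I+G\Gamma)^{-1}G\|^2\Big)d\omega .$$

Set $b=P\sqrt{J_k/\Delta}$ and $A_0=C_0\,32^{MP}/\delta$, with $C_0$ a large constant. Suppose first that $A_0b\le\Delta$.

By Markov's inequality, $\|T\|\le C\kappa b$ on a set $V\subset[k+\Delta/2,k+\Delta]$ of measure at least $\Delta/4$. On $V$ we have $\|GT\|\le C/A_0\le1/2$. Therefore $\Gamma=T(I-GT)^{-1}$ also has norm at most $C\kappa b$ there.

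The product $\Pi\Gamma$ is a matrix polynomial in $\omega$ of degree less than $MP$. Apply (1) to $e_1^*\Pi\Gamma e_2$ for arbitrary unit vectors $e_1,e_2$, and use (11). This gives
$$\|\Gamma(i\omega)\|\le C\,32^{MP}\delta^{-1}\kappa b\qquad(\omega\in U).$$

For $A_0b/2\le\omega-k\le A_0b$, it follows that $\|G\Gamma\|\le1$, and so $\|(I+G\Gamma)^{-1}G\|\ge\|G\|/2$. Integrating over this interval gives $J_k\ge c/(A_0b)$. Equivalently, $J_k^{3/2}\ge c\sqrt\Delta/(A_0P)$.

If instead $A_0b>\Delta$, then $J_k>\Delta^3/(A_0P)^2$. In both cases $J_k\ge c\Delta^{1/3}(A_0P)^{-2}$.

*Step 3: summation.* Adding the contributions of the chosen subspaces,
$$J\ge c\,n^{-1}\Delta^{4/3}(A_0P)^{-2}\ge D^{-C'D}n^{1/3}.$$
Since $6\le D\le6PM^2$, this proves (7). ∎

### D. Proof of Lemmas 4 and 5

*Step 1: a reference controller.* Use the gains (5), and write $\Gamma^{\rm opt}(s,\lambda)=N/\chi$. For fixed $a,b>0$, all $\lambda\ge0$ and $s=i\omega$,
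$$|s^2+as+\lambda+b|\asymp\big(1+\big||\omega|-\sqrt\lambda\big|\big)\big(1+|\omega|+\sqrt\lambda\big).$$
The optimal closed-loop polynomial is
$$F=(s^2+K_2s+k^2+K_1)(s^2+L_1s+k^2+L_2).$$
On $\mathcal B$, the disturbance response $G_c=\chi/F$ and the sensitivity $S=(s^2+k^2)G_c$ therefore satisfy
$$|S|\le C,\qquad \sqrt{w_k}\,|G_c|+|sG_c|+\frac{|\Gamma^{\rm opt}(s,k^2)|}{\sqrt{w_k}}\le\frac C{1+\big||\omega|-|k|\big|}. \tag{12}$$
Outside $\mathcal B$ we have $G_c=0$ and $S=1$, and (12) still holds.

Choose an even continuous function $\phi(\theta)\in[0,1]$ that equals $1$ for $|\theta|\le\beta\pi$ and vanishes for $|\theta|\ge\beta\pi+\sigma$, where $\beta\pi+\sigma<\pi$. The stable controller $\Gamma^\circ=\phi(\theta)\Gamma^{\rm opt}(s,k^2)$ is stabilizing. By (12), its cost is $J^\circ\le J_n^*+C(\sigma+1/n)$.

*Step 2: perturbation.* Let $\Gamma$ be internally stable and strictly proper, and put $E=(\Gamma-\Gamma^\circ)W^{-1}$. Write $u=-\Gamma^\circ y-v$, so that $v=EWy$. Then
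$$v=(I+EWG_c)^{-1}E\,(WG_cd+SWm).$$
By (12) and the small-gain theorem, $\Gamma$ is stabilizing if $\|E\|_\infty\le c$. The map from $v$ to $(Wp,\sqrt\nu\dot p,u)$ is $-(WG_c,\sqrt\nu sG_c,S)$, whose $\mathcal H_\infty$ norm is bounded. Hence
$$\sqrt J\le\sqrt{J^\circ}+C\|E\|_* . \tag{13}$$

*Step 3: splitting off the traveling waves.* Let $\chi_0=(s+\gamma)^2+\lambda$, so that $\chi-\chi_0$ is constant. Put $X_k=ik/(s+\gamma+ik)$. Then
$$\Gamma^{\rm opt}(s,k^2)=Y(s,k^2)-\tfrac12K_2L_1(X_k+X_{-k}),$$
where
$$Y(s,\lambda)=\frac{(K_1L_1+K_2L_2)s+K_1L_2}{\chi}+\frac{K_2L_1(\chi-\chi_0)\lambda}{\chi\chi_0}.$$
The $\mathcal H_2$ and $\mathcal H_\infty$ norms of $Y$ are bounded uniformly in $\lambda\ge0$.

We implement $Y(s,\tilde\lambda_k)$, which has fixed order and radius. The error $w_k^{-1/2}\big(Y(s,\tilde\lambda_k)-\phi Y(s,k^2)\big)$ has both norms at most $C/(1+|k|)$. It also tends to zero for each fixed $k$ as $n\to\infty$. So it is $o(1)$ in $\|\cdot\|_*$.

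*Step 4: inserting the line.* Let $\nabla=(Z-I)/h$, so that $\|\nabla W^{-1}\|\le C$. We have the exact factorization
$$\phi X=\psi(h(s+\gamma),\theta)\,\Lambda\nabla,\qquad \psi(x,\theta)=\phi(\theta)\,\frac{i\theta}{e^{i\theta}-1}\,\frac{1-e^{-x-i\theta}}{x+i\theta}.$$
The function $\psi$ does not depend on $n$. It is continuous for $\operatorname{Re}x\ge0$, including infinity, and for $\theta$ on the circle. It is analytic in $x$ and satisfies $\psi(\bar x,-\theta)=\overline{\psi(x,\theta)}$.

Take Fejér means in the variables $(1-x)/(1+x)$ and $e^{i\theta}$. They give a real polynomial $\Psi$ in $(1+x)^{-1}$ and $e^{\pm i\theta}$ with $|\Psi-\psi|\le\eta$. Its degrees depend only on $\eta$ and $\phi$. With $\tau=\eta^{1/3}$, define
$$\tilde X=\rho\,\Psi(h(s+\gamma),\theta)\,\Lambda_\Theta\nabla,\qquad\rho=(1+\tau hs)^{-1}.$$
We have
$$\psi\Lambda-\rho\Psi\Lambda_\Theta=(1-\rho)\psi\Lambda+\rho(\psi-\Psi)\Lambda+\rho\Psi(\Lambda-\Lambda_\Theta).$$
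At $s=i\xi/h$ we have $|\psi|\le C/(1+|\xi|)$. By (8), the Frobenius norm of this expression is at most
$$C\,\frac{\tau+\eta+1_{\{|\xi|>1/\eta\}}}{1+\tau|\xi|}.$$
The supremum of this bound and the integral of its square in $\xi$ are both $O(\eta^{1/3})$. Since $nh=2\pi$, we obtain $\|(\phi X-\tilde X)W^{-1}\|_*\le C\eta^{1/6}$, with $C$ independent of $\phi$.

The mirror image $\tilde X'$ approximates $\phi X_{-k}$ equally well. So
$$\Gamma=Y(s,\tilde\lambda_k)-\tfrac12K_2L_1(\tilde X+\tilde X')$$
has $\|E\|_*\le C\eta^{1/6}+o(1)$.

The loop defining $\Lambda_\Theta$ may contain direct feedthrough. We remove it by using $h((1+\varepsilon s)I-e^{-\gamma h}\Theta)^{-1}$ instead. This adds one state per node, which is the input to $\Theta$. The new loop is internally stable by small gain, and its norm is at most $h/(1-e^{-\gamma h})$. For fixed $n$, it converges to $\Lambda_\Theta$ locally uniformly on the imaginary axis as $\varepsilon\to0$. The factor $\rho$ turns this into convergence in $\|\cdot\|_*$.

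Lemma 4 now follows from (13) and $J_n^*\asymp1$. Take $\sigma$ and $\eta$ small, then $n$ large, and finally $\varepsilon$ small.

*Step 5: relays.* Suppose a scalar $\zeta_j=\zeta_j^{(0)}$ is read to distance $r$. Add the states
$$\varepsilon\dot\zeta_j^{(a)}=-\zeta_j^{(a)}+\zeta_{j+1}^{(a-1)},\qquad1\le a\le r,$$
and their mirror images. Use $\zeta_j^{(a)}=(1+\varepsilon s)^{-a}\zeta_{j+a}$ in place of $\zeta_{j+a}$.

After these stable states are eliminated, the closed-loop transfer matrix is
$$\mathsf C(\varepsilon s)\big(sI-\mathsf A(\varepsilon s)\big)^{-1}\mathsf B(\varepsilon s).$$
Here $\mathsf A,\mathsf B,\mathsf C$ are stable and proper, and their values at zero describe the original loop. Fix $n$ and the controller. On $\operatorname{Re}s\ge0$,
$$\mathsf A(\varepsilon s)-\mathsf A(0)=O(\varepsilon|s|),\qquad (sI-\mathsf A(0))^{-1}=O\big(1/(1+|s|)\big).$$
So for small $\varepsilon$, the matrix $sI-\mathsf A(\varepsilon s)$ is invertible there, with inverse $O(1/(1+|s|))$. The loop is internally stable, and its cost converges by dominated convergence. This proves Lemma 5. ∎

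### E. Proof of Lemma 6

Let $Q$ be the Padé polynomial of degree $q=8r$, and write $x=hs$. Let $b$ range over the $2r$ half-integers $\pm\frac12,\dots,\pm(r-\frac12)$. Let $H(t)=H(t;x,\theta)$ be the Hermite interpolant, of degree less than $2r^2$ in $t$, with data
$$\partial_t^aH(b)=x^ae^{-ib\theta},\qquad0\le a<r .$$
Define
$$\tilde Q(x,\theta)=Q(x)-\tfrac12e^{-i\theta/2}\mathcal F[H],\qquad \Theta=e^{-i\theta}\,\frac{\tilde Q(-x,-\theta)}{\tilde Q(x,\theta)}.$$
The correction to $Q$ is a polynomial in $x$ and $e^{\pm i\theta}$ with real coefficients. Its degree is less than $r$ in $x$ and at most $r$ in $e^{\pm i\theta}$.

*Step 1: the correction is small at every frequency.* Let $x=i\xi$, and put
$$\Omega(t)=\prod_b(t-b),\qquad T_b(t)=e^{-ib\theta}\sum_{a<r}\frac{x^a(t-b)^a}{a!}.$$
The rational function $H/\Omega^r$ is the sum of its principal parts. So for $|t|=2$,
$$H(t)=\sum_b\frac1{2\pi i}\oint_{|v-b|=1/4}\frac{\Omega(t)^r}{\Omega(v)^r}\,\frac{T_b(v)}{t-v}\,dv,$$
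and $|t-v|\ge1/4$ on these contours.

The product formula for the cosine gives $|\Omega(t)/\Omega(0)|\le\cosh2\pi$. For $v$ on a contour and $j>r$, the number $z=v^2/(j-\frac12)^2$ satisfies $|z|<1$ and $|\arg z|\le\pi/3$. Hence $|1-z|\le1$, and the same product formula gives
$$|\Omega(v)/\Omega(0)|\ge|\cos\pi v|\ge\sin(\pi/4).$$
Thus $|\Omega(t)/\Omega(v)|\le380$. Also, by (2),
$$|T_b(v)|\le\sum_{a<r}\frac{|\xi/4|^a}{a!}\le(8e)^r\max\{1,|\xi|/(4q)\}^r\le(8e)^r|Q(i\xi)| .$$
The maximum principle and (3) now give, for all real $\xi,\theta$ and large $r$,
$$\Big|\frac{\tilde Q(i\xi,\theta)}{Q(i\xi)}-1\Big|\le r(16r+1)\Big(\frac{380\cdot8e}{4^8}\Big)^r\le2^{-r}. \tag{14}$$

By Rouché's theorem, $\tilde Q(\cdot,\theta)$ is Hurwitz. So $\Theta$ is stable and has modulus one on the imaginary axis.

By (14) and Bernstein's inequality, $\theta\mapsto e^{i\theta}\Theta(i\xi,\theta)$ has Lipschitz constant at most $4r2^{-r}\le\eta$ for large $r$. Moreover, $\theta\mapsto\Theta(i\xi,\theta)$ has winding number $-1$.

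*Step 2: the correction cancels the phase error.* Let $|\xi|\le1/\eta$ and $\theta=-\xi$. Then $H$ is the Hermite interpolant of $e^{it\xi}$. For $|t|\le3/2$, the Hermite–Genocchi remainder formula gives
$$|e^{it\xi}-H(t)|\le e^{3/(2\eta)}\,\frac{((r+1)/\eta)^{2r^2}}{(2r^2)!}\le r^{-r^2}$$
for large $r$. By the Padé remainder formula,
$$2\operatorname{Im}\big(e^{-i\xi/2}\tilde Q(i\xi,-\xi)\big)=\operatorname{Im}\mathcal F[e^{it\xi}-H].$$
Now use (3), $|\tilde Q|\ge1/2$, and $r^2\log r\ge(2-o(1))\log n$. For large $n$,
$$|\Theta(i\xi,-\xi)-1|\le2r^{-r^2}\le\eta h .$$

*Step 3: verification of (8).* If $|\xi|\le1/\eta$, put $\theta_\xi=-\xi$. Otherwise use the winding number to choose $\theta_\xi$ with $\Theta(i\xi,\theta_\xi)=1$. In both cases, for $|\theta-\theta_\xi|\le\pi$,
$$\big|\Theta(i\xi,\theta)-e^{-i(\theta-\theta_\xi)}\big|\le\eta\,(h+|\theta-\theta_\xi|)\le C\eta\,\big|1-e^{-\gamma h-i(\theta-\theta_\xi)}\big| .$$
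For small $\eta$, the symbol of $\Lambda_\Theta(i\xi/h)$ is therefore $1+O(\eta)$ times the symbol of $\Lambda(-i\theta_\xi/h)$. Both bounds in (8) follow from $\|\Lambda(i\omega)\|_F\le C$.

*Step 4: realization.* The degree $q$ is even, and the leading coefficient of $\tilde Q$ is constant. Hence $\Theta v=Z^{-1}v+o$, where
$$\Big(x^q+\sum_{a<q}x^aD_a(Z)\Big)o=\sum_{a<q}x^aN_a(Z)v$$
for real Laurent polynomials $D_a,N_a$ of degree at most $r+1$. Use the $q$ states
$$h\,\dot o_{a+1}=o_a+N_a(Z)v-D_a(Z)o_q,\qquad0\le a<q,$$
with $o_0=0$ and $o=o_q$. This realization is internally stable because $\tilde Q$ is Hurwitz. It communicates only $v$ and $o_q$. ∎

### F. Proof of Lemma 7

Put $\vartheta=\arcsin(2t-1)$ and $f_a(t)=\cos a\vartheta$. The denominator of $B_t$ is $(1+xe^{i\vartheta})(1+xe^{-i\vartheta})$, so
$$\log B_t(x)=-4\sum_{a\text{ odd}}\frac{x^a}af_a(t),\qquad|x|<1 .$$
Since $dt=\frac12\cos\vartheta\,d\vartheta$, the integral of $f_a$ is $\pi/4$ for $a=1$ and zero for all other odd $a$. This proves (9).

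We next apply the classical small-divisor estimate for irrational rotations [16]. For odd $a$, the function $f_a$ vanishes at $0$ and $1$, and
$$|f_a'|\le a\,(t(1-t))^{-1/2},\qquad|f_a''|\le a^2(t(1-t))^{-3/2}.$$
To bound its $l$th Fourier coefficient, integrate by parts once on $[0,1]$, and once more at distance at least $1/(4|l|)$ from the endpoints. This gives the bound $Ca^2|l|^{-3/2}$.

Let $\varphi$ be the golden ratio, and let $t_j\in(0,1)$ be the fractional part of $j\varphi$ for $j\ge1$. The points $l\varphi$ with $0\le l<2K$ are $c/K$-separated modulo one. Therefore
$$\sum_{K\le l<2K}\operatorname{dist}(l\varphi,\mathbb Z)^{-1}\le CK\log(2K).$$
Let $U$ be any set of consecutive positive integers. Summing a geometric series for each Fourier mode gives
$$\Big|\sum_{j\in U}f_a(t_j)-|U|\int_0^1f_a\Big|\le Ca^2\sum_{l\ge1}\frac{l^{-3/2}}{\operatorname{dist}(l\varphi,\mathbb Z)}\le Ca^2 .$$
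Consequently, uniformly in $U$,
$$\Big|\sum_{j\in U}\log B_{t_j}(x)+\pi|U|x\Big|\le C|x|,\qquad|x|\le\tfrac12 . \tag{15}$$

Let $R=\lceil\eta^{-2}\rceil$, and define
$$F_j(x)=\prod_{l=(j-1)R+1}^{jR}B_{t_l}\Big(\frac x{\pi R}\Big),\qquad1\le j\le n .$$
These filters are stable and all-pass. Suppose that $x=ih\omega$ and $|x|\le1/\eta$. By (15), a product over any $b$ consecutive indices in $\{1,\dots,n\}$ differs from $e^{-bx}$ by at most $C\eta$.

Expand $\Lambda_\Theta=h\sum_{b\ge0}e^{-\gamma hb}\Theta^b$. For each $a\ge0$, each entry contains exactly one term with $an\le b<(a+1)n$. That term has modulus at most $he^{-2\pi\gamma a}$, and its product of filters splits into at most $a+2$ runs of consecutive indices.

Thus every entry of $\Lambda_\Theta(i\omega)$ is $O(h)$. For $|h\omega|\le1/\eta$, every entry of $\Lambda_\Theta-\Lambda$ has modulus at most
$$Ch\eta\sum_{a\ge0}(a+2)e^{-2\pi\gamma a}=O(h\eta).$$
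There are $n^2$ entries and $nh=2\pi$, so (8) follows. ∎
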